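# Stable Recovery Below 2K Measurements for Sparse Signals with an Amplitude Threshold and a Norm Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the $K$-sparse signals in $\mathbb R^N$, $N\ge 2K$, whose nonzero entries have arbitrary signs and magnitude at least $a$, and whose norm is at most $Da\sqrt K$, where $D>1$. We design matrices with $\lceil(1+\varepsilon)K\rceil$ rows for which a thresholding pursuit recovers all these signals, with noise amplification bounded in terms of $\varepsilon$, $D$ and $N/K$ alone. A second design, for which we give no fast decoder, makes the amplification quasi-polynomial in $N/K$ for fixed $\varepsilon$ and $D$. Amplification independent of $K$ is impossible with $K+o(K)$ rows. Without noise, exactly $K$ measurements are necessary and sufficient.

## 1 Introduction

In compressed sensing one observes $y=\Phi x+e$, where $\Phi$ is an $m\times N$ matrix, $x$ has at most $K$ nonzero entries, and $e$ is noise. Let $N\ge2K$. Even when $e=0$, a matrix that serves all such signals needs $m\ge2K$ rows [6, Chapter 2].

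Thresholding Orthogonal Multi Matching Pursuit (TOMMP) [1] works with more information. Its guarantee assumes a known threshold $a$ below the nonzero magnitudes, and an upper bound on $\|x\|/a$. This leads to the class
$$X=\{x\in\mathbb R^N:\ |\operatorname{supp}x|\le K,\ \ |x_i|\ge a\text{ on }\operatorname{supp}x,\ \ \|x\|\le R\},\qquad R=Da\sqrt K,\quad D>1 .$$
The analysis in [1] uses the restricted isometry property of order at least $2K$, so it still requires $m\ge 2K$. We ask: **how many measurements does this class need?**

Neither assumption helps alone. If $m<2K$, some nonzero kernel vector is a difference of two $K$-sparse vectors. Scaling them up meets the threshold, and scaling them down meets the norm bound. We show that the two assumptions together remove the factor 2, uniformly over $X$ and stably. Let $0<\varepsilon\le1$.

* With $m=\lceil(1+\varepsilon)K\rceil$ and a designed matrix, a relative of TOMMP recovers every $x\in X$ in polynomially many arithmetic operations. Its noise amplification is bounded in terms of $\varepsilon$, $D$ and $N/K$ (Theorem 3.1).
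* That bound is exponential in $(N/K)\log(N/K)$. Another matrix of the same size has distortion at most $\exp\big(C_\varepsilon\log(2D)\log^{20/\varepsilon+2}(2N/K)\big)$. Here decoding is by exhaustive search (Theorem 4.1).
* The least $m$ allowing exact recovery is $K$. At $m=K$ the distortion is exponential in $N-K$ when $D>3$, and it is unbounded whenever $m=K+o(K)$ (Theorems 5.1 and 5.2).

For arbitrary supports and a continuum of amplitudes, the published results we know below $2K$ are not uniform. A fixed signal is determined by $K+1$ generic measurements [6, Chapter 2]. Wu and Verdú [9] and Gutman and Śpiewak [7] study almost lossless compression of random sources. Donoho, Javanmard and Montanari [4] reach the rate $K/N$ robustly and efficiently by spatial coupling. They assume a known empirical distribution, and their guarantee concerns each signal separately.

The closest algorithm is the sequential orthogonal matching pursuit of Fletcher, Rangan and Goyal [5]. With exponentially shaped powers, it detects a random support from about $9K$ measurements at high signal-to-noise ratio. We take geometric weights and the ordered sweep from [5], and least squares followed by a cut at $a/2$ from [1]. The tie-breaking in Section 4 is similar in spirit to deterministic coin tossing [2].

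### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $e_i$ for coordinate vectors, and $T=\operatorname{supp}x$. The projection onto the span of the columns of $\Phi$ indexed by $\Lambda$ is $P_\Lambda$. The letter $C$ denotes absolute constants. The *distortion* of $\Phi$ is
$$\kappa(\Phi)=\|\Phi\|\sup_{x\ne x'\in X}\frac{\|x-x'\|}{\|\Phi(x-x')\|}.$$
If $\|\Phi\|=1$ and $x\in X$, any $\hat x\in X$ minimizing $\|y-\Phi\hat x\|$ satisfies $\|\hat x-x\|\le2\kappa(\Phi)\|e\|$.

In Sections 2–4 we put $m=K+s$ with $1\le s\le K$, and
$$r=\lceil s/5\rceil,\qquad \tau=(2N/K)^{-C_0K/r},$$
where $C_0$ is the absolute constant of Lemma 3.1. Note that $K+4r-3\le m-r+1$.

## 2 Algorithm

Let $I_j=((j-1)r,jr]\cap[1,N]$ and $J=\lceil N/r\rceil$. The blocks $I_j$ are empty for $j>J$. Take an $m\times N$ matrix $G$ with columns $g_i$ such that
$$\|G\|\le1,\qquad \|Gv\|\ge\tau\|v\|\quad\text{for all $(K+4r-3)$-sparse }v.\tag{2.1}$$
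Lemma 3.1, applied to coordinate subspaces, shows that a scaled Gaussian matrix has this property with probability at least $1-2e^{-K}$. Put
$$\theta=\frac{\tau^5r}{30000\,D^2K},\qquad \Phi=GW,$$
where $W$ is diagonal with $W_{ii}=\theta^{j-1}$ for $i\in I_j$.

> **Algorithm: Graded Thresholding Pursuit, GTP$(r,a)$**
>
> **Input:** $a,r,G,W,y$.
>
> **Initialization Stage:** $\Gamma^0=\emptyset$, $x^0=0$, $j^*=J+\lceil\log_2r\rceil+1$.
>
> **Iteration Stage:** for $j=1,\dots,j^*$:
>
> *Step 1.* Set $\Lambda=\Gamma^{j-1}\cup I_j$.
>
> *Step 2.* Repeat $r-1$ times: add to $\Lambda$ an index $i\le \min(jr,N)$ maximizing $|\langle y-P_\Lambda y,g_i\rangle|$.
>
> *Step 3.* Let $x^j$ minimize $\|y-\Phi v\|$ over $v$ supported in $\Lambda$. Set $\Gamma^j=\{i:|x^j_i|\ge a/2\}$.
>
> **Output:** $\hat x=x^{j^*}$.

As observed in [5], an entry missed early in a sweep can mask all later entries. Step 2 repairs such misses.

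## 3 Analysis of the Algorithm

We begin with a standard net estimate.

**Lemma 3.1.** *Fix at most $(eN/K)^{2K}$ subspaces of $\mathbb R^{N'}$, $N'\le2N$, each of dimension at most $K+4r-3$. Let $G_0$ be $m\times N'$ with independent $\mathcal N(0,1/m)$ entries, and let $G=G_0/(4\sqrt{N/K})$. If $C_0$ is a large enough absolute constant, then with probability at least $1-2e^{-K}$ we have $\|G\|\le1$ and $\|Gv\|\ge\tau\|v\|$ on all these subspaces.*

*Proof.* The Gaussian norm bound $\Pr(\|G_0\|>1+\sqrt{N'/m}+t/\sqrt m)\le e^{-t^2/2}$ [6, Chapter 9], with $t=\sqrt{2K}$, gives $\Pr(\|G\|>1)\le e^{-K}$.

The unit sphere of a $d$-dimensional subspace has a $\tau$-net of size at most $2d(1+2/\tau)^{d-1}$ [8]. In our case this is at most $2m(3/\tau)^{m-r}$. For a unit vector $v$, the bound $\Pr(\chi^2_m\le mu^2)\le(\sqrt e\,u)^m$ gives
$$\Pr(\|Gv\|\le2\tau)\le(14\tau\sqrt{N/K})^m.$$
Thus some net point has $\|Gv\|\le 2\tau$ with probability at most
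$$(eN/K)^{2K}\,2m\,(42\sqrt{N/K})^m\,\tau^r .$$
Since $m\le2K$, this is at most $e^{-K}$ for large $C_0$. Outside the two bad events, approximation by net points proves the claim. □

For $x\in X$ let $T_j=T\cap[1,jr]$, and let $z^j$ equal $Wx$ on $T_j$ and zero elsewhere. Then
$$\|y-Gz^j\|\le\nu_j:=\theta^jR+\|e\|.$$
Put $q=144\,\theta^2D^2K/\tau^2$. The choice of $\theta$ gives
$$q<r,\qquad \frac{r\tau^2}{36q}\ge\frac5{\tau\theta}.\tag{3.1}$$

**Lemma 3.2.** *Assume (2.1) and $\|e\|\le\theta^JR$. Then for $0\le j\le j^*$,*
$$\|Wx^j-z^j\|\le\frac{3\nu_j}\tau,\qquad |\Gamma^j\triangle T_j|\le\Big(\frac{6\nu_j}{\tau a\,\theta^{\min(j,J)-1}}\Big)^2\le q.\tag{3.2}$$

*Proof.* Each $i\in\Gamma^j\triangle T_j$ satisfies $i\le jr$, $|x_i^j-x_i|\ge a/2$ and $W_{ii}\ge\theta^{\min(j,J)-1}$. Also $\nu_j\le2\theta^{\min(j,J)}R$. So the first inequality implies the other two. We prove it by induction, the case $j=0$ being trivial.

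After Step 1 of round $j$ we have $T_j\setminus\Lambda=T_{j-1}\setminus\Gamma^{j-1}$. This set has at most $q$ elements, and on it $|x_i|\le2|x_i-x_i^{j-1}|$. Hence the residual $u=y-P_\Lambda y$ initially satisfies
$$\|u\|\le\nu_j+6\nu_{j-1}/\tau\le7\nu_j/(\tau\theta).\tag{3.3}$$

Throughout the round,
$$|\Lambda\cup T_j|\le K+(r-1)+r+(r-1)\le K+4r-3.$$
Write $P_\Lambda y=Gv$ with $v$ supported in $\Lambda$. By (2.1),
$$\|v-z^j\|\le(\|u\|+\nu_j)/\tau.\tag{3.4}$$
It therefore suffices to show that $\|u\|\le2\nu_j$ after Step 2. If $r=1$, then $q<1$, so $T_j\subset\Lambda$ and $\|u\|\le\nu_j$.

For $r\ge2$ we use the usual greedy energy estimate (compare [3]). Suppose $\|u\|>2\nu_j$, and let $\mu$ be the largest correlation in Step 2. Since $u$ is orthogonal to the selected columns, (3.4) gives
$$\|u\|^2=\langle u,y\rangle\le\mu\sqrt q\,\|z^j_{T_j\setminus\Lambda}\|+\nu_j\|u\|\le\frac{3\mu\sqrt q}{2\tau}\|u\|+\frac12\|u\|^2 .$$
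So $\mu\ge\tau\|u\|/(3\sqrt q)$. As $\|g_i\|\le1$, the selection lowers $\|u\|^2$ by at least $\mu^2$.

There are $r-1\ge r/2$ selections, and the residual norm never increases. It thus ends at or below $2\nu_j$, or shrinks by a factor of at least $\exp(r\tau^2/(36q))$. By (3.1) and (3.3), the second alternative also gives $\|u\|\le2\nu_j$. □

**Theorem 3.1.** *Assume (2.1), and let $\Phi=GW$ and $\kappa_0=\theta^{-J}$. For every $x\in X$ and every $e$ with $\|e\|\le R/\kappa_0$, the output of GTP$(r,a)$ satisfies*
$$\|\hat x-x\|\le\kappa_0\|e\|,\qquad\text{where}\quad \log\kappa_0\le C\,\frac Ns\Big(\frac Ks\log\frac{2N}K+\log D\Big).$$
*The algorithm solves $O(N\log N)$ least squares problems with at most $m$ unknowns.*

For larger noise, the zero vector already satisfies this error bound.

*Proof.* Let $j=j^*$, so that $z^j=Wx$. If $\|e\|\ge\theta^jR$, then (3.2) gives $\|W(\hat x-x)\|\le6\|e\|/\tau$.

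Otherwise $\nu_{j-1}\le2\theta^{j-1}R$, and (3.2) gives
$$|\Gamma^{j-1}\triangle T|\le q\,\theta^{2(j-1-J)}<1.$$
In the last round we then have $T\subset\Lambda$, so the residual has norm at most $\|e\|$. By (2.1), $\|W(\hat x-x)\|\le2\|e\|/\tau$.

In both cases the error bound follows from $\|W^{-1}\|=\theta^{1-J}$ and $6/\tau\le1/\theta$. The remaining claims follow from the definitions of $\theta$, $J$ and $j^*$. □

## 4 Analysis for Large $N/K$

The matrix $W$ uses about $N/r$ different scales. For fixed $K/s$, we now reduce this number to a power of $\log(2N/K)$.

The plan is as follows. If the supports of $x,x'\in X$ differ in $\Delta$ places, then $x-x'$ has at most $K+\Delta/2$ coefficients in a Haar-type basis, and at least $\Delta/2$ of them are large. Suppose the basis vectors receive well separated weights with few ties. Then the weighted vector is dominated by a part of dimension about $K$, which a Gaussian matrix can detect. One weighted Haar transform leaves many ties, so we break them by repeating the transform.

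### 4.1 The Transform

A *word* is a finite binary string. We say that $w$ lies *below* $z$ if $z$ is a prefix of $w$, possibly equal to it. The *meet* $v\wedge w$ is the longest common prefix. A *code* is a finite nonempty set of words, none below another. The meets of distinct words of a code $\mathcal L$ are its *forks*. They form a set $F(\mathcal L)$ of size $|\mathcal L|-1$. We also use a symbol $*$, of length $|*|=-1$.

For $b\in\{0,1\}$ let $\bar b=1-b$. Form $\pi_b(z)$ by doubling every letter $b$ in $z$ and then putting a 1 in front. Define
$$c_b(z)=\pi_b(z)\,b\,\bar b,\qquad c_b(*)=0 .$$
Since $\{\bar b,\,bb,\,b\bar b\}$ is a code, these words parse uniquely. Thus $c_b$ is injective, and no value of $c_b$ lies below another. For words $z,z'$ and a letter $d$,
$$c_b(z')\text{ is below }\pi_b(z)d\iff z'\text{ is below }zd,\ \text{ or }\ (z'=z\text{ and }d=b).\tag{4.1}$$
The word $c_b(*)$ lies below no $\pi_b(z)$.

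Fix integers $k,\ell\ge1$. Let $n=2^\ell$, $Q=4^k(\ell+2)$ and $0<\eta\le1/(12\sqrt n)$. For $0\le t\le2k$ put $\theta_t=\eta^{Q^{2k-t}}$. Let $b_t=0$ for $t\le k$, and $b_t=1$ for $t>k$. At step $t$ we abbreviate $c=c_{b_t}$ and $\pi=\pi_{b_t}$. Define codes of size $n$ by
$$\mathcal L_0=\{0,1\}^\ell,\qquad \mathcal L_{t+1}=c\big(F(\mathcal L_t)\cup\{*\}\big).$$
A step changes the maximal length $L$ to at most $2L+1$. So for $t\le2k$ the words of $\mathcal L_t$ have length at most $Q-2$.

Define $B_t:\mathbb R^{\mathcal L_t}\to\mathbb R^{\mathcal L_{t+1}}$ and $A$ by
$$B_te_w=e_{c(*)}+\sum_{z\in F(\mathcal L_t):\ w\text{ below }z1}\theta_t^{1+|z|}e_{c(z)},\qquad A=B_{2k}\cdots B_0 .$$
Let $v\ne w$ in $\mathcal L_t$ and $z=v\wedge w$. In $B_t(e_v-e_w)$, the terms of $*$ and of the forks shorter than $z$ cancel. Summing geometric series gives
$$B_te_w=e_{c(*)}+f,\qquad B_t(e_v-e_w)=\pm\theta_t^{1+|z|}(e_{c(z)}+f'),\qquad\|f\|,\|f'\|\le2\theta_t.\tag{4.2}$$
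In particular $\|B_t\|\le2\sqrt n$.

### 4.2 Analysis and Proofs

Fix a nonempty $S\subset\mathcal L_0$. We describe $A$ on $\mathbb R^S$ by $|S|$ *particles* $p\in F(S)\cup\{*\}$. At time 1, particle $p$ has position $w_1(p)=c_{b_0}(p)$ and weight $\omega_1(p)=\theta_0^{1+|p|}$.

For $1\le t\le2k$, let $\zeta_t(p)$ be the longest prefix of $w_t(p)$ with a strictly heavier particle below it. If there is none, let $\zeta_t(p)=*$. Put
$$w_{t+1}(p)=c(\zeta_t(p)),\qquad\omega_{t+1}(p)=\omega_t(p)\,\theta_t^{1+|\zeta_t(p)|}.$$
Two particles are *tied* if their weights are equal. We write $w(p)$ and $\omega(p)$ for the final values, at time $2k+1$.

**Lemma 4.1.** *At each time $t$ the positions are distinct words of $\mathcal L_t$. The final weights are integer powers of $\eta$ in $[\eta^{Q^{2k+1}},1]$. At most $\max\{1,|S|/(k+1)\}$ particles share a final weight.*

*Proof.* We prove the first claim by induction, together with the following property.

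(P) Below the meet of the positions of two tied particles lies a strictly heavier particle.

At time 1, tied particles are distinct forks of $S$ of equal length. Their meet $z$ is a shorter fork of $S$. By (4.1), their positions meet at $\pi_{b_0}(z)$, and the heavier particle $z$ lies below this word.

Assume both claims at time $t$. The weights are integer powers of $\theta_{t-1}=\theta_t^Q$, and $0\le1+|\zeta_t(p)|\le Q-2$. Hence strict inequalities between weights persist. Also, particles tied at time $t+1$ were tied at time $t$ and have equal $|\zeta_t|$.

By (P), every word with particles below it has a unique heaviest one, which we call its *leader*. We have $\zeta_t(p)=*$ exactly for the overall leader. We have $\zeta_t(p)=z$ exactly when both $z0$ and $z1$ have leaders and $p$ is the lighter of the two. So $\zeta_t$ is a bijection onto the forks of the current positions together with $*$. The new positions are therefore distinct words of $\mathcal L_{t+1}$.

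Let $p,p'$ be tied at time $t+1$, and let $z=w_t(p)\wedge w_t(p')$. Say $p$ is below $z0$ and $p'$ is below $z1$. By (P), both $\zeta_t(p)$ and $\zeta_t(p')$ lie below $z$. They are distinct and equally long, so they lie below $z0$ and $z1$ respectively. Thus neither particle leads its own side, and the particle $g$ with $\zeta_t(g)=z$ is strictly heavier than both.

By (4.1), the new positions of $p$ and $p'$ lie below $\pi(z)0$ and $\pi(z)1$, and that of $g$ lies below $\pi(z)$. This proves (P) at time $t+1$ and completes the induction. The range of the final weights follows by summing their exponents.

It remains to count ties. In the situation above, suppose $n_d$ particles lie below $zd$ at time $t$. Their positions have $n_d-1$ forks. By (4.1), the number of particles below $\pi(z)d$ at time $t+1$ is $n_d$ if $d=b_t$, and $n_d-1$ otherwise.

Each letter occurs $k$ times among $b_1,\dots,b_{2k}$. So if $p,p'$ are tied at the end, each side of their meet has lost $k$ particles and is still nonempty. At time 1, each side therefore held at least $k+1$ particles.

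Now take a class of at least two particles with equal final weight, and consider their positions at time 1. For each member $p$, let $z_p$ be its longest meet with another member. Let $z_pd_p$ be the side containing $p$. This side contains no other member, so the sides for different $p$ are disjoint. Each holds at least $k+1$ of the $|S|$ particles. □

Next we define the basis. Let $\lambda(z)$ be the lexicographically first word of $S$ below $z$, and put
$$\beta_*=e_{\lambda(\emptyset)},\qquad\beta_z=e_{\lambda(z1)}-e_{\lambda(z0)}\quad(z\in F(S)).$$
For $w\in S$, telescoping along the prefixes of $w$ gives
$$e_w=\beta_*+\sum_{z\in F(S):\ w\text{ below }z1}\beta_z.$$
So the matrix $H$ with columns $\beta_p$ is invertible, and $H^{-1}$ has entries 0 and 1. Hence $\|H\|\le\sqrt{2n}$ and $\|H^{-1}\|\le n$.

**Lemma 4.2.** *There are $\tilde\beta_p\in\mathbb R^S$ with $\|\tilde\beta_p-\beta_p\|\le\eta$ and $A\tilde\beta_p=\omega(p)u_p$, where $u_p$ is within $3\eta$ of $\pm e_{w(p)}$.*

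*Proof.* We construct vectors $\beta^t_p$ with
$$B_{t-1}\cdots B_0\,\beta_p^t=\sigma_p\,\omega_t(p)(e_{w_t(p)}+f_p),\qquad\sigma_p=\pm1,\quad\|f_p\|\le3\theta_{t-1},\tag{4.3}$$
where $\sigma_p$ and $f_p$ depend on $t$. For $t=1$ take $\beta_p^1=\beta_p$ and use (4.2).

Assume (4.3) at time $t$. If $\zeta_t(p)=*$, put $\beta_p^{t+1}=\beta_p^t$. Otherwise choose a strictly heavier particle $g$ below $\zeta_t(p)$. Then $w_t(p)\wedge w_t(g)=\zeta_t(p)$. Put
$$\beta_p^{t+1}=\beta_p^t-\sigma_p\sigma_g\frac{\omega_t(p)}{\omega_t(g)}\beta_g^t .$$
The image of this vector under $B_{t-1}\cdots B_0$ is
$$\sigma_p\omega_t(p)(e_{w_t(p)}-e_{w_t(g)}+f_p-f_g).$$

In either case apply $B_t$ and use (4.2). The extra term, $B_tf_p$ or $B_t(f_p-f_g)$, has norm at most
$$12\sqrt n\,\theta_t^Q\le\theta_t^{Q-1}\le\theta_t\cdot\theta_t^{1+|\zeta_t(p)|}.$$
This gives (4.3) at time $t+1$.

Finally, $\omega_t(p)/\omega_t(g)\le\theta_{t-1}$. By induction all $\beta_p^t$ have norm at most 2, and the total change in each is at most $2\sum_{t<2k}\theta_t\le4\eta^Q\le\eta$. Take $\tilde\beta_p=\beta_p^{2k+1}$. □

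**Theorem 4.1.** *Let $0<\varepsilon\le1$. There is a matrix $\Phi$ with $\lceil(1+\varepsilon)K\rceil$ rows such that*
$$\log\kappa(\Phi)\le C_\varepsilon\,\log(2D)\,\log^{20/\varepsilon+2}(2N/K),$$
*where $C_\varepsilon$ depends only on $\varepsilon$.*

*Proof.* Take $s=\lceil\varepsilon K\rceil$ and
$$k=\lfloor2K/r\rfloor,\qquad\ell=\lceil\log_2(N/r)\rceil,\qquad n=2^\ell,\qquad\eta=\frac{\tau}{48Dn^4}.$$
Then $N\le rn<2N$ and $R\le Da\sqrt{rn}$. Split $[1,N]$ into $r$ groups of size at most $n$, and identify each group with a subset of $\mathcal L_0$. Let $\mathbf A$ be the $rn\times N$ matrix that applies $A$ to each group separately.

For nonempty $S\subset[1,N]$ with $|S|\le2K$, apply Lemmas 4.1 and 4.2 in every group that meets $S$. We obtain block diagonal matrices $H,\tilde H,U$ with columns $\beta_p,\tilde\beta_p,u_p$, and the diagonal matrix $\Omega$ of weights. They satisfy
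$$\mathbf A\tilde H=U\Omega,\qquad\|\tilde H-H\|\le\eta\sqrt n,\qquad\|\tilde H\|\le2\sqrt n,\qquad\|\tilde H^{-1}\|\le2n .$$
The positions are distinct and $3\eta\sqrt n\le1/2$, so the singular values of $U$ lie in $[1/2,3/2]$. Each weight occurs at most $r+2K/(k+1)<2r$ times.

Consider the spaces $\operatorname{span}\{u_p:\omega(p)\ge\omega\}$ of dimension at most $K+4r-3$, over all $S$ and all weights $\omega$ occurring for $S$. There are at most $2K(eN/2K)^{2K}\le(eN/K)^{2K}$ of them. Choose $G$ for these spaces by Lemma 3.1, and set $\Phi=G\mathbf A$.

Let $x\neq x'\in X$ have supports $T,T'$. Put $h=x-x'$, $S=T\cup T'$ and $\Delta=|T\triangle T'|$, so that $|S|\le K+\Delta/2$. Let $\alpha=H^{-1}h$ and $\tilde\alpha=\tilde H^{-1}h$.

For $i\in T\triangle T'$ we have $|h_i|\ge a$. Each $h_i$ is a signed sum of at most $n$ entries of $\alpha$, and each entry of $\alpha$ occurs in at most two such sums. So at least $\Delta/2$ entries satisfy $|\alpha_p|\ge a/n$. Moreover,
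$$\|\tilde\alpha-\alpha\|=\|\tilde H^{-1}(H-\tilde H)H^{-1}h\|\le4\eta n^{5/2}R<\frac{a\sqrt r}{2n}.$$
Call $p$ *large* if $|\tilde\alpha_p|\ge a/(2n)$. At least $\Delta/2-(r-1)$ particles are large, so at most $K+r-1$ are not.

If there are at least $r$ large particles, let $\omega$ be the $r$-th largest of their weights, counted with multiplicity. Otherwise let $\omega$ be the smallest weight of all. In both cases, the number of particles of weight at least $\omega$ is at most
$$(K+r-1)+(r-1)+(2r-1)=K+4r-3 .$$

Write $\Omega\tilde\alpha=v+v'$, where $v$ carries these particles and $v'$ the others. In the second case $v'=0$. In the first case the other weights are at most $\eta\omega$, so
$$\|v\|\ge\frac{\omega a\sqrt r}{2n},\qquad\|v'\|\le\eta\omega\|\tilde\alpha\|\le4\eta\omega nR\le\frac\tau6\|v\| .$$
The vector $Uv$ belongs to one of the chosen spaces. Therefore
$$\|\Phi h\|\ge\frac\tau2\|v\|-\frac32\|v'\|\ge\frac\tau4\|v\|\ge\frac\tau8\|\Omega\tilde\alpha\|\ge\frac{\tau\,\eta^{Q^{2k+1}}}{16\sqrt n}\|h\| .$$

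Since $\|\Phi\|\le(2\sqrt n)^{2k+1}$ and $\log(1/\tau)\le Ck\ell$, we obtain
$$\log\kappa(\Phi)\le C\big(4^k(\ell+2)\big)^{2k+1}(k\ell+\log D).$$
It remains to insert $k\le10/\varepsilon$ and $\ell\le\log_2(10N/(\varepsilon K))$. □

## 5 The Minimal Number of Measurements

Because $D>1$, the class $X$ contains an open subset of every $K$-dimensional coordinate subspace. So injectivity on $X$ requires $m\ge K$. Also, when $\|\Phi\|=1$,
$$\|\Phi v\|\ge\|v\|/\kappa(\Phi)\quad\text{for every $K$-sparse }v.\tag{5.1}$$

**Theorem 5.1.** *Let $\rho=a/(5KR)$, and let $\Phi_{li}=\rho^i(i/N)^l$ for $0\le l<K$ and $1\le i\le N$. Every $x\in X$ can be recovered from these $K$ noiseless measurements in polynomially many arithmetic operations. Moreover, $\log\kappa(\Phi)\le CN\log(2DK)$.*

*Proof.* For $\Gamma\subset[1,N]$ with $|\Gamma|<K$, and $j\notin\Gamma$, put
$$L_{\Gamma,j}(v)=\sum_iv_i\,\rho^{i-j}\prod_{g\in\Gamma}\frac{i-g}{j-g}.$$
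Expanding the polynomial $\prod_{g\in\Gamma}(t-g/N)$ shows that $L_{\Gamma,j}(v)$ can be computed from $\Phi v$, and that
$$|L_{\Gamma,j}(v)|\le\rho^{-N}(2N)^K\|\Phi v\|.\tag{5.2}$$

Suppose $\Gamma\subset[1,j-1]$ and $v$ vanishes on $[1,j-1]\setminus\Gamma$. At $i=j+d$ the product is at most $\prod_{l=1}^{K-1}(1+d/l)=\binom{K-1+d}{d}\le K^d$. Hence
$$|L_{\Gamma,j}(v)-v_j|\le\|v\|_\infty\sum_{d\ge1}(\rho K)^d\le\frac a{4R}\|v\|_\infty.\tag{5.3}$$

Start with $\Gamma=\emptyset$. For $j=1,\dots,N$, and while $|\Gamma|<K$, add $j$ to $\Gamma$ if $|L_{\Gamma,j}(x)|\ge a/2$. By (5.3) every decision is correct, so this finds $T$. Then $x_j=L_{T\setminus\{j\},j}(x)$ for $j\in T$.

For the distortion, let $h=x-x'$ with $x\ne x'\in X$. If the supports differ, let $j$ be the first index where they do, and let $\Gamma=T\cap[1,j-1]$. Then $|\Gamma|<K$, and (5.3) gives $|L_{\Gamma,j}(h)|\ge a/2$. If the supports agree, let $j$ maximize $|h_j|$ and let $\Gamma=T\setminus\{j\}$. In both cases $|L_{\Gamma,j}(h)|\ge a\|h\|/(4R)$. Now use (5.2) and $\|\Phi\|\le\sqrt K$. □

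**Theorem 5.2.** *Every nonzero $m\times N$ matrix with $K\le m<N$ satisfies*
$$\kappa(\Phi)\ge\max\Big\{\sqrt{\frac K{m-K+1}},\ \sqrt{\frac Nm}\Big\}.$$
*If $m=K$ and $D>3$, then $\kappa(\Phi)\ge(D-2)^{N-K}$.*

*Proof.* We may assume $\|\Phi\|=1$ and $\kappa=\kappa(\Phi)<\infty$. Denote the columns by $\varphi_i$. By (5.1), $N/\kappa^2\le\sum_i\|\varphi_i\|^2\le m$.

Next take a nonzero kernel vector supported on $m+1$ indices. Write it as $v+v'$, where $v$ holds its $K$ entries of largest magnitude. Then
$$\|\Phi v\|=\|\Phi v'\|\le\|v'\|\le\sqrt{(m-K+1)/K}\,\|v\|,$$
and (5.1) gives the other bound.

Now let $m=K$. Choose $K$ columns whose determinant has maximal absolute value, indexed by $\Gamma\cup\{i_0\}$ with $|\Gamma|=K-1$. By Cramer's rule, for each $j\notin\Gamma$,
$$\varphi_j=\Phi u^j+\gamma_j\varphi_{i_0},\qquad\operatorname{supp}u^j\subset\Gamma,\quad\|u^j\|_\infty\le1,\quad|\gamma_j|\le1 .$$
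Applying (5.1) to $e_j-u^j$ gives $|\gamma_j|\ge1/\kappa$.

Suppose that for distinct $i,j\notin\Gamma$ the ratio $t=\gamma_i/\gamma_j$ satisfies $1\le|t|\le D-2$. Then $\varphi_i-t\varphi_j=\Phi v$, where $v=u^i-tu^j$ and $\|v\|_\infty\le D-1$. Let $\sigma$ vanish off $\Gamma$ and have entries $\pm1$ on $\Gamma$, with $\sigma_lv_l\ge0$. The distinct vectors
$$a(e_i+\sigma)\quad\text{and}\quad a(te_j+\sigma+v)$$
each have $K$ nonzero entries, with magnitudes in $[a,Da]$. So they lie in $X$. They have the same measurements, a contradiction.

Thus the $N-K+1$ numbers $|\gamma_j|$ lie in $[1/\kappa,1]$, and in increasing order their successive ratios exceed $D-2$. □

For fixed $D>1$ and bounded $N/K\ge2$, these results settle the question as $K\to\infty$. Exact recovery takes $K$ measurements, and bounded distortion is possible precisely when $(m-K)/K$ is bounded below by a positive constant.

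For fixed $K$ and $D>3$, one measurement makes a large difference. With $K$ rows the best distortion is $\exp(\Theta(N))$. With $K+1$ rows it is at most quasi-polynomial in $N$, by Theorem 4.1 with $\varepsilon=1/K$.

We have not determined whether the bound of Theorem 4.1 can be made polynomial in $N/K$ uniformly in $K$, or whether a polynomial-time decoder can attain it on $X$.
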